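# Single-multiplier optimality conditions for convex composite functions and the dimensions 2, 3, 5, 9

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the second-order necessary condition of Burke and Poliquin (1992) for minimizing $h\circ F$, with $h$ convex, the multiplier changes with the critical direction. We ask how much a single multiplier can do. Suppose that $F$ is twice differentiable at a local minimizer where the basic constraint qualification, or merely calmness, holds, and that the multiplier set has dimension at most $k$, where $k\ge2$. We prove that, on any given subspace of critical directions, some multiplier gives a Lagrangian Hessian with at most $k-2$ negative eigenvalues, unless $k\in\{2,3,5,9\}$ and the subspace has dimension at least $2k-2$. The bound previously available was $k-1$. All the exceptions occur, and the resulting bound is best possible for every $k\le12$.

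*AMS Subject Classifications:* 90C30, 90C46, 49J52, 15A63, 57R20.

*Key words:* Convex composite functions, second-order optimality conditions, index of a quadratic form, Stiefel–Whitney classes.

## 1. Introduction

This note concerns the problem

$$\text{minimize}\quad f(x):=h(F(x))\quad\text{over } x\in\mathbb R^n, \tag{1.1}$$

where $h:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is proper, lower semi-continuous and convex, and $F:\mathbb R^n\to\mathbb R^m$ is locally Lipschitzian. Throughout, $\bar x$ is a point at which $f$ is finite and $F''$ exists.

**Example.** The nonlinear program

$$\text{minimize } F_0(x)\quad\text{subject to}\quad F_i(x)\le0\ \ (i\in I_1),\qquad F_i(x)=0\ \ (i\in I_2) \tag{1.2}$$

has the form (1.1). Here $h(u)=u_0$ if the remaining coordinates of $u$ satisfy the constraints, and $h(u)=+\infty$ otherwise.

Burke and Poliquin [12, Theorem 4.2] proved that at a local minimizer satisfying the basic constraint qualification,

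$$\max\{d^{\mathrm T}\nabla^2_{xx}L(\bar x,y)d: y\in M(\bar x)\}\ge0\qquad\text{for all } d\in\overline{K(\bar x)}. \tag{1.3}$$

The Lagrangian $L$, the multiplier set $M(\bar x)$ and the critical cone $K(\bar x)$ are defined below. Other work accounts for the curvature of $h$ and weakens the constraint qualification; see, e.g., [13, 18, 19]. In all these results the multiplier depends on $d$.

An algorithm usually carries only one multiplier, so it is natural to ask how close to positive semidefinite a single matrix $\nabla^2_{xx}L(\bar x,y)$ can be made on a subspace of critical directions. The usual measure is the index, that is, the number of negative eigenvalues. If $\dim M(\bar x)=k\ge1$, index at most $k-1$ can be achieved. For $k=1$ this rests on Yuan's lemma [21] and is due to Baccari and Trad [8]. For general $k$ it follows from Agrachev's theory of quadratic maps [1, 2], and it corresponds to the bound of Arutyunov and Karamzin [6] for abnormal problems. For $k=2$, examples of Arutyunov and Anitescu (see [9, Section 3]) show that it cannot be improved.

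We determine exactly when this bound can be improved. *At a calm local minimizer with $\dim M(\bar x)\le k$ and $k\ge2$, index at most $k-2$ can be achieved, unless $k\in\{2,3,5,9\}$ and the subspace has dimension at least $2k-2$. In each of the excluded cases there is a counterexample.*

**Example.** Suppose that the Mangasarian–Fromovitz condition holds at a local solution of (1.2), and that the rank of the active constraint gradients is four less than their number. Then some multiplier has index at most two on the subspace orthogonal to these gradients. The earlier bound is three, and two is best possible.

Section 2 derives the form of (1.3) that we need. Section 3 contains the main technical result, a theorem on concave families of quadratic forms with a topological proof. The optimality conditions follow in Section 4. Section 5 is devoted to sharpness, and Section 6 to a comparison with earlier results.

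We use the following notation. Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $\operatorname{dist}(y\mid C)$ is the distance from $y$ to $C$. The normal cone to a convex set $C$ at $u$ is $N(u\mid C)$, and $h^*$ is the conjugate of $h$. As in [12],

$$L(x,y):=\langle y,F(x)\rangle-h^*(y),$$

$$M(\bar x):=\{y\in\partial h(F(\bar x)):F'(\bar x)^{\mathrm T}y=0\},$$

$$K(\bar x):=\{d: h(F(\bar x)+tF'(\bar x)d)\le f(\bar x)\text{ for all small }t>0\}.$$

The space of real symmetric $n\times n$ matrices is $\operatorname{Sym}(n)$. For $Q\in\operatorname{Sym}(n)$, the eigenvalues are $\lambda_1(Q)\le\dots\le\lambda_n(Q)$, and $\operatorname{ind}Q$ is the number of negative ones. The index of a quadratic form on a subspace $V$ is also the least codimension in $V$ of a subspace on which the form is nonnegative.

A pair of integers $(k,\nu)$ is called **exceptional** if

$$k\in\{2,3,5,9\}\quad\text{and}\quad \nu\ge2k-2 .$$

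## 2. Calm minimizers and the directional condition

The *basic constraint qualification* at $\bar x$ is the condition

$$\operatorname{Nul}(F'(\bar x)^{\mathrm T})\cap N(F(\bar x)\mid\operatorname{dom}h)=\{0\}.$$

For (1.2) it is the Mangasarian–Fromovitz condition. We need only the following exact penalty property, which is a form of calmness (see Burke [11]).

**Definition 2.1.** The point $\bar x$ is a *calm local minimizer* with constant $\kappa>0$ if

$$h(F(x)+u)+\kappa\|u\|\ge f(\bar x)$$

for all $u\in\mathbb R^m$ and all $x$ in some neighborhood of $\bar x$. We then write $M_\kappa:=M(\bar x)\cap\kappa\mathbb B$.

**Remark.** The reduction theorem [12, Theorem 3.1] states that a local minimizer satisfying the basic constraint qualification has this property for all large $\kappa$. Calmness is strictly weaker: the solution of a linear program with a repeated equality constraint is calm.

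The next lemma is a standard parabolic necessary condition (cf. [13]). We include the proof because the bound on the multiplier is important later.

**Lemma 2.1.** *Let $\bar x$ be a calm local minimizer with constant $\kappa$. Let $(d,z,\omega)\in\mathbb R^n\times\mathbb R^m\times\mathbb R$, and suppose that there are $t_i\downarrow0$ and $z_i\to z$ with*

$$h\big(F(\bar x)+t_iF'(\bar x)d+\tfrac12t_i^2z_i\big)\le f(\bar x)+\tfrac12t_i^2\omega+o(t_i^2). \tag{2.1}$$

*Then some $y\in M_\kappa$ satisfies $d^{\mathrm T}\nabla^2_{xx}L(\bar x,y)d-\langle y,z\rangle+\omega\ge0$.*

**Proof.** Put $\bar u:=F(\bar x)$, $J:=F'(\bar x)$, $b:=F''(\bar x)(d,d)-z$, and

$$g(u):=\inf_{u'}\{h(u')+\kappa\|u-u'\|\}.$$

Then $g\le h$. Calmness gives $g(\bar u)=h(\bar u)$, and $g(F(x))\ge f(\bar x)$ for $x$ near $\bar x$. Hence $g$ is finite, convex and $\kappa$-Lipschitzian, and $\partial g(\bar u)$ is a nonempty compact convex subset of $\partial h(\bar u)\cap\kappa\mathbb B$.

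Fix $p\in\mathbb R^n$. Let $x_i:=\bar x+t_id+\frac12t_i^2p$, and let $u_i$ be the argument of $h$ in (2.1). Then

$$F(x_i)-u_i=\tfrac12t_i^2(Jp+b)+o(t_i^2).$$

Choose $y_i\in\partial g(F(x_i))$. Along a subsequence, $y_i\to y\in\partial g(\bar u)$. For large $i$,

$$f(\bar x)\le g(F(x_i))\le h(u_i)+\langle y_i,F(x_i)-u_i\rangle,$$

and so $\omega+\langle y,Jp+b\rangle\ge0$ by (2.1).

Since $\partial g(\bar u)$ is compact and convex, the minimax theorem [20, Corollary 37.3.2] provides one $y\in\partial g(\bar u)$ for which this inequality holds for every $p$. Thus $J^{\mathrm T}y=0$ and $\omega+\langle y,b\rangle\ge0$. □

**Definition 2.2.** A subspace $V\subset\mathbb R^n$ is *critical* if $V\subset\overline{K(\bar x)}\cup-\overline{K(\bar x)}$.

The set $K(\bar x)$ is a convex cone. The lineality space $V_0$ of its closure is therefore critical, and so is $V_0+\mathbb Rd$ for each $d\in\overline{K(\bar x)}$.

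**Corollary 2.1.** *If $\bar x$ is a calm local minimizer with constant $\kappa$, then $M_\kappa$ is nonempty, compact and convex, and*

$$\max\{d^{\mathrm T}\nabla^2_{xx}L(\bar x,y)d:y\in M_\kappa\}\ge0\qquad\text{for all } d\in\overline{K(\bar x)}\cup-\overline{K(\bar x)}. \tag{2.2}$$

**Proof.** Apply Lemma 2.1 with $d\in K(\bar x)$, $z=0$ and $\omega=0$. The choice $d=0$ shows that $M_\kappa\ne\emptyset$. The maximum in (2.2) is a continuous and even function of $d$. □

## 3. The index theorem

In this section $n\ge1$ is the size of the matrices under consideration. Let $C$ be a nonempty compact convex set in a Euclidean space. A continuous map $Q:C\to\operatorname{Sym}(n)$ is *admissible* if, for each $v\in\mathbb R^n$, the function $y\mapsto v^{\mathrm T}Q(y)v$ is concave and has a nonnegative maximum on $C$.

In the four lemmas below we assume that

$$Q\text{ is admissible},\qquad \dim C\le k,\qquad \operatorname{ind}Q(y)\ge\mu:=k-1\ge1\ \text{ for all }y\in C. \tag{3.1}$$

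The plan is to find a hypersurface on which the negative eigenspaces form a vector bundle with nonzero top Stiefel–Whitney class. Concavity will then force this class to come from a bundle over a sphere.

Cohomology is Čech cohomology with coefficients in $\mathbb Z_2$, which agrees with singular cohomology on manifolds. Points of $\mathbb{RP}^{n-1}$ are written $[v]$ with $\|v\|=1$. The letter $\tau$ denotes the first Stiefel–Whitney class of the tautological line bundle on $\mathbb{RP}^{n-1}$, and also its pullbacks. Besides duality and Mayer–Vietoris sequences, we use the following facts.

**(T1)** (See [10].) A continuous surjection of compact metric spaces with contractible fibers induces an isomorphism in cohomology (Vietoris–Begle). A continuous map $\pi$ from a compact metric space $\mathcal P$ to $\mathbb R^k$ has a natural Leray spectral sequence
$$H^p(\mathbb R^k;R^q\pi_*\mathbb Z_2)\Rightarrow H^{p+q}(\mathcal P),$$
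and the stalk of $R^q\pi_*\mathbb Z_2$ at $y$ is $H^q(\pi^{-1}(y))$. A compact subset of $\mathbb R^k$ has no cohomology in degrees $p\ge k$.

**(T2)** (See [14].) Let $W$ be a subbundle of rank $l\ge1$ of $Z\times\mathbb R^n$, with $Z$ compact metric. The cohomology of its projectivization $P(W)$ is free over $H^*(Z)$ on $1,\tau,\dots,\tau^{l-1}$. Moreover,
$$\sum_{j=0}^l w_j(W)\tau^{l-j}=0,\qquad w(W)w(W^\perp)=1.$$
It follows by induction that the coefficient of $\tau^{l-1}$ in $\tau^{l-1+i}$ is $w_i(W^\perp)$. In particular, if $Z$ has no cohomology above degree $\mu$, then

$$a\,\tau^{l-1+i}=a\,w_i(W^\perp)\,\tau^{l-1}\qquad\text{for } a\in H^{\mu-i}(Z). \tag{3.2}$$

**(T3)** (Milnor [17, Theorem 1].) If a real vector bundle over $S^\mu$, $\mu\ge1$, has $w_\mu\neq0$, then $\mu\in\{1,2,4,8\}$.

The first lemma is a normalization.

**Lemma 3.1.** *We have $n\ge k$, and there is a continuous map $G:\mathbb R^k\to\operatorname{Sym}(n)$ with the following properties.*

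(1) *$\lambda_\mu(G(y))\le-2$ for all $y$, and $\lambda_n(G(y))\le-2$ outside a compact set.*

(2) *For each unit vector $v$ and each $s\in\{0,1\}$, the set $\{y:v^{\mathrm T}G(y)v\ge-s\}$ is nonempty, compact and convex.*

**Proof.** Some $Q(y)$ has a nonnegative eigenvalue as well as $\mu$ negative ones, so $n\ge k$.

After passing to the affine hull of $C$ and multiplying $C$ by a cube, we may assume that $C\subset\mathbb R^k$ has interior points. By compactness and scaling, we may also assume that $\lambda_\mu(Q(y))\le-3$ on $C$.

Shrink $C$ slightly toward an interior point. By uniform continuity, this gives a compact convex set $C'\subset\operatorname{int}C$ such that $\max_{y\in C'}v^{\mathrm T}Q(y)v\ge-1$ for all unit vectors $v$. For $y\in C$ put

$$G(y):=Q(y)+\big(1-\rho\operatorname{dist}(y\mid C')\big)I,$$

with $\rho>0$ so large that $\lambda_n(G)\le-2$ on the boundary of $C$. Extend $G$ to $\mathbb R^k$ by composing it with the nearest point projection onto $C$.

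Property (1) is clear. The sets in (2) meet $C'$ and are contained in $C$, where $v^{\mathrm T}G(\cdot)v$ is concave. □

On the open set $O:=\{y:\lambda_k(G(y))>-1\}$, the first $\mu$ eigenvalues of $G(y)$ are separated from the others. The corresponding eigenvectors therefore span a vector bundle $E\subset O\times\mathbb R^n$ of rank $\mu$. The next proof uses the spectral sequence method of Agrachev [1, 2].

**Lemma 3.2.** *There is a closed connected smooth hypersurface $\Sigma\subset O$ with $w_\mu(E|_\Sigma)\ne0$.*

**Proof.** Consider the compact set

$$\mathcal P:=\{(y,[v])\in\mathbb R^k\times\mathbb{RP}^{n-1}:v^{\mathrm T}G(y)v\ge0\}.$$

Its projection to $\mathbb{RP}^{n-1}$ has nonempty convex fibers. Hence $\tau^{n-1}\ne0$ in $H^{n-1}(\mathcal P)$ by (T1).

Let $\pi:\mathcal P\to\mathbb R^k$ be the other projection. For $j\le n-1$ put
$$Y_j:=\{y:\operatorname{ind}G(y)\le j\}.$$
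These sets are compact, and they are empty for $j<\mu$. Write $Y:=Y_\mu=\{y:\lambda_k(G(y))\ge0\}$, a subset of $O$.

Shrinking to zero the component of $v$ in the negative eigenspaces deforms $\pi^{-1}(y)$ onto a projective subspace of dimension $n-1-\operatorname{ind}G(y)$. Thus the stalk of $R^q\pi_*\mathbb Z_2$ is $\mathbb Z_2$ on $Y_{n-1-q}$ and zero elsewhere. The global section $\tau^q$ generates every stalk. This sheaf is therefore the constant sheaf on the closed set $Y_{n-1-q}$, extended by zero, and the $(p,q)$ term on the second page of the Leray sequence is

$$H^p(Y_{n-1-q}).$$

This term vanishes unless $p\le\mu$ and $q\le n-1-\mu$. In total degree $n-1$ only the corner term $H^\mu(Y)$ remains, and no nonzero differential enters or leaves it.

The Leray sequence of $\pi^{-1}(Y)$ vanishes outside the same rectangle, and restriction is an isomorphism on the corner term. Consequently $H^{n-1}(\mathcal P)\to H^{n-1}(\pi^{-1}(Y))$ is an isomorphism.

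The deformation above retracts $\pi^{-1}(Y)$ onto $P(E^\perp|_Y)$. On this space (3.2) gives

$$0\ne\tau^{n-1}=w_\mu(E|_Y)\,\tau^{n-1-\mu}.$$

Hence $w_\mu(E|_Y)\neq0$.

Now choose a smooth function $\psi$ on $\mathbb R^k$ with $|\psi-\lambda_k(G)|<\frac14$, and a regular value $c\in(-\frac34,-\frac14)$ of $\psi$. Then $X:=\{\psi\ge c\}$ is a compact manifold with boundary, and $Y\subset X\subset O$. It follows that $w_\mu(E|_X)\ne0$.

The map
$$H_\mu(X)\to H_\mu(X,\partial X)\cong H_\mu(\mathbb R^k,\m\mathbb R^k\setminus\operatorname{int}X)$$
factors through $H_\mu(\mathbb R^k)=0$. So $H_\mu(X)$ is generated by the fundamental classes of the components of $\partial X$. The class $w_\mu(E|_X)$ must be nonzero on one of them. □

View $\Sigma$ as a subset of $S^k=\mathbb R^k\cup\{\infty\}$. By the Jordan–Brouwer theorem, $S^k=A\cup B$, where $A$ and $B$ are compact connected manifolds that meet in their common boundary $\Sigma$, and $\infty\in B$.

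Let $R_A$ and $R_B$ be the images of $H^*(A)$ and $H^*(B)$ in $H^*(\Sigma)$. These are graded subrings, and

$$H^i(\Sigma)=R_A^i\oplus R_B^i\quad(0<i<\mu),\qquad R_A^\mu=R_B^\mu=0. \tag{3.3}$$

The first statement follows from the Mayer–Vietoris sequence of $S^k=A\cup B$. The second holds because $\Sigma$ is connected and bounds in both $A$ and $B$. From now on, all characteristic classes of $E$ and $E^\perp$ are taken on $\Sigma$.

The following lemma is the crucial step.

**Lemma 3.3.** *One of the rings $R_A$, $R_B$ contains all the classes $w_i(E)$ with $0<i<\mu$.*

**Proof.** Consider the open subset

$$\mathcal N:=\{(y,[v]): y=\infty\ \text{ or }\ v^{\mathrm T}G(y)v<-1\}$$

of $S^k\times\mathbb{RP}^{n-1}$. For $U\subset S^k$, let $\mathcal N_U$ be the part of $\mathcal N$ over $U$. We first show that

$$H^*(\mathcal N)\to H^*(\{\infty\}\times\mathbb{RP}^{n-1})\quad\text{is an isomorphism.} \tag{3.4}$$

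For each $[v]$ there is a point $y$ with $v^{\mathrm T}G(y)v\ge0$. The same $y$ gives a value greater than $-1$ throughout a neighborhood of $[v]$. A partition of unity and Lemma 3.1(2) therefore yield a continuous map $\gamma:\mathbb{RP}^{n-1}\to\mathbb R^k$ with
$$v^{\mathrm T}G(\gamma[v])v\ge-1.$$

For $(y,[v])\in\mathcal N$ put

$$y_t:=\gamma[v]+\frac{y-\gamma[v]}{1-t}\qquad(0\le t\le1),$$

where $y_t:=\infty$ if $t=1$ or $y=\infty$. This homotopy is continuous, since $y\ne\gamma[v]$ on $\mathcal N$. It also stays in $\mathcal N$. Indeed, if $y_t$ belonged to the convex set $\{v^{\mathrm T}G(\cdot)v\ge-1\}$, then so would $y$, which lies between $\gamma[v]$ and $y_t$. This proves (3.4).

Since $w(E)=w(E^\perp)^{-1}$, it suffices to prove the lemma for $E^\perp$ in place of $E$. Suppose, to the contrary, that
$$w_i(E^\perp)\notin R_A\quad\text{and}\quad w_j(E^\perp)\notin R_B,\qquad\text{where }0<i,j<\mu.$$

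By (3.3), $w_i(E^\perp)=\alpha+\beta$ with $\alpha\in R_A^i$ and $0\neq\beta\in R_B^i$. Poincaré duality gives a class of degree $\mu-i$ whose product with $\beta$ is nonzero. Because $R_B^\mu=0$, the component $a$ of this class in $R_A^{\mu-i}$ has the same property. Because $R_A^\mu=0$, we have $a\alpha=0$. Repeating the argument with $A$ and $B$ interchanged, we obtain $a\in R_A^{\mu-i}$ and $b\in R_B^{\mu-j}$ such that

$$a\,w_i(E^\perp)=b\,w_j(E^\perp)\ne0\qquad\text{in }H^\mu(\Sigma)=\mathbb Z_2 .$$

By (3.2),

$$a\,\tau^{\mu-1+i}=b\,\tau^{\mu-1+j}\ne0\qquad\text{in }H^{2\mu-1}(P(E|_\Sigma)). \tag{3.5}$$

Let $T\subset O$ be an open tubular neighborhood of $\Sigma$. The open sets $A':=A\cup T$ and $B':=B\cup T$ deform onto $A$ and $B$. Hence $a$ and $b$ are restrictions of classes $a'\in H^{\mu-i}(A')$ and $b'\in H^{\mu-j}(B')$.

On $T$, the matrix $G+I$ is negative definite on $E$ and positive definite on $E^\perp$. Shrinking the component in $E^\perp$ deforms $\mathcal N_T$ onto $P(E|_T)$. Thus the inclusion of $P(E|_\Sigma)$ in $\mathcal N_T=\mathcal N_{A'}\cap\mathcal N_{B'}$ is a homotopy equivalence.

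By (3.5), the class $a'\tau^{\mu-1+i}$ on $\mathcal N_{A'}$ and the class $b'\tau^{\mu-1+j}$ on $\mathcal N_{B'}$ have the same nonzero restriction to $\mathcal N_T$. By Mayer–Vietoris, they are the restrictions of a nonzero class $\zeta\in H^{2\mu-1}(\mathcal N)$. But $\infty\in B'$ and $b'$ has positive degree, so $\zeta$ vanishes on $\{\infty\}\times\mathbb{RP}^{n-1}$. This contradicts (3.4). □

The last lemma expresses the familiar stable splitting of a hypersurface in terms of reduced real K-theory. Let $\phi:\Sigma\to S^\mu$ collapse the complement of a small open disc to a point.

**Lemma 3.4.** *Every element of $\widetilde{KO}(\Sigma)$ has the form $\xi_A|_\Sigma+\xi_B|_\Sigma+\phi^*\xi$, with $\xi_A\in\widetilde{KO}(A)$, $\xi_B\in\widetilde{KO}(B)$ and $\xi\in\widetilde{KO}(S^\mu)$.*

**Proof.** Consider the Mayer–Vietoris sequence

$$\widetilde{KO}(A)\oplus\widetilde{KO}(B)\longrightarrow\widetilde{KO}(\Sigma)\xrightarrow{\ \delta\ }\widetilde{KO}{}^1(S^k).$$

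Up to sign, $\delta$ is the suspension isomorphism followed by $\chi^*$. Here $\chi:S^k\to S\Sigma$ collapses each of the two components of the complement of a tubular neighborhood of $\Sigma$ to a point.

The composite $S\phi\circ\chi:S^k\to S(S^\mu)=S^k$ has degree $\pm1$, since it is a homeomorphism over a nonempty open set. Hence $\delta\circ\phi^*$ is an isomorphism. Given $\eta\in\widetilde{KO}(\Sigma)$, choose $\xi$ with $\delta(\eta-\phi^*\xi)=0$ and use exactness. □

We can now state the index theorem.

**Theorem 3.1.** *Let $Q:C\to\operatorname{Sym}(n)$ be admissible, and let $k\ge\max\{1,\dim C\}$ be an integer.*

(1) *There is a point $y\in C$ with $\operatorname{ind}Q(y)\le k-1$.*

(2) *If $k\ge2$ and $(k,n)$ is not exceptional, there is a point $y\in C$ with $\operatorname{ind}Q(y)\le k-2$.*

**Remark.** For affine $Q$, part (1) is the known bound mentioned in the introduction. The new assertion is (2).

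**Proof of Theorem 3.1.** We begin with (2). It suffices to show that (3.1) forces $(k,n)$ to be exceptional.

Apply Lemma 3.4 to $[E|_\Sigma]-\mu$ and take total Stiefel–Whitney classes. This gives

$$w(E)=u_A\,u_B\,(1+\theta),\qquad \theta:=\phi^*w_\mu(\xi),$$

where $u_A\in R_A$ and $u_B\in R_B$ have constant term $1$. Note that $(1+\theta)^2=1$.

The remainder of the argument is symmetric in $A$ and $B$. By Lemma 3.3, we may therefore assume that $w_i(E)\in R_A$ for $0<i<\mu$. In these degrees, the components of
$$u_B=u_A^{-1}w(E)(1+\theta)$$
lie in both $R_A$ and $R_B$. By (3.3) they vanish, as does the component of degree $\mu$. Thus $u_B=1$, and

$$w(E)=u_A(1+\theta),\qquad w(E^\perp)=u_A^{-1}(1+\theta).$$

Since $R_A^\mu=0$, Lemma 3.2 now gives

$$w_\mu(E^\perp)=\theta=w_\mu(E)\ne0 .$$

In particular $w_\mu(\xi)\neq0$, so $\mu\in\{1,2,4,8\}$ by (T3). Also, $E^\perp$ must have rank at least $\mu$, so $n\ge2\mu$. As $k=\mu+1$, the pair $(k,n)$ is exceptional.

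For (1), suppose that $\operatorname{ind}Q\ge k$ throughout $C$. The map
$$(y_1,\dots,y_{10})\mapsto Q(y_1)\oplus\dots\oplus Q(y_{10})$$
is admissible on $C^{10}$ and has index at least $10k$ everywhere. This contradicts (2) with $10k$ in place of $k$. □

## 4. Second-order optimality conditions

We first recall the result to be strengthened.

**Theorem 4.1** (Burke and Poliquin [12, Theorem 4.2(1)]). *If $\bar x$ is a local minimizer of (1.1) at which $F''$ exists and the basic constraint qualification holds, then (1.3) holds.* □

**Theorem 4.2.** *Let $\bar x$ be a calm local minimizer of (1.1), with constant $\kappa$, at which $F''$ exists. In particular, $\bar x$ may be any point as in Theorem 4.1. Then (2.2) holds.*

*Moreover, let $k\ge\max\{1,\dim M(\bar x)\}$ be an integer and let $V$ be a critical subspace. Then there are a single multiplier $y\in M_\kappa$ and a subspace $W\subset V$ such that*

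$$d^{\mathrm T}\nabla^2_{xx}L(\bar x,y)d\ge0\qquad\text{for all }d\in W \tag{4.1}$$

*and*

$$\dim V-\dim W\le\begin{cases}k-1,&\text{if }k=1\text{ or }(k,\dim V)\text{ is exceptional},\\ k-2,&\text{otherwise.}\end{cases} \tag{4.2}$$

**Proof.** Corollary 2.1 gives (2.2) and $M_\kappa\neq\emptyset$, so we may assume that $V\ne\{0\}$. Let $Q(y)$ be the matrix, in an orthonormal basis of $V$, of the form $d\mapsto d^{\mathrm T}\nabla^2_{xx}L(\bar x,y)d$. This matrix is linear in $y$, so $Q$ is admissible on $M_\kappa$ by (2.2). Take $y$ from Theorem 3.1, and let $W$ be the sum of the eigenspaces of $Q(y)$ with nonnegative eigenvalues. □

**Corollary 4.1.** *Let $\bar x$ be a local solution of (1.2) at which the data are twice differentiable and the Mangasarian–Fromovitz condition holds. Suppose that $p$ constraints are active, counting the equalities, and that their gradients have rank at least $p-k$, where $k\ge4$ and $k\ne5,9$. Then, for some Lagrange multiplier, the Hessian of the Lagrangian has index at most $k-2$ on the subspace orthogonal to these gradients.*

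**Proof.** The difference of two multipliers is a linear relation among the active gradients. Hence $\dim M(\bar x)\le k$. Since a multiplier exists, $F_0'(\bar x)$ vanishes on the given subspace. That subspace is therefore contained in $K(\bar x)$, and Theorem 4.2 applies. □

Quadratic growth is inherited with the same constant.

**Corollary 4.2.** *Suppose that $F''(\bar x)$ exists, that the basic constraint qualification holds at $\bar x$, and that for some $\gamma>0$,*
$$f(x)\ge f(\bar x)+\gamma\|x-\bar x\|^2\quad\text{for all }x\text{ near }\bar x.$$
*For $k$ and $V$ as in Theorem 4.2, there are $y\in M(\bar x)$ and a subspace $W\subset V$ satisfying (4.2) such that*

$$d^{\mathrm T}\nabla^2_{xx}L(\bar x,y)d\ge2\gamma\|d\|^2\qquad\text{for all }d\in W.$$

**Proof.** Apply Theorem 4.2 to the outer function $(u,s)\mapsto h(u)+s$ and the inner map $x\mapsto(F(x),-\gamma\|x-\bar x\|^2)$. The constraint qualification and the critical cone are unchanged, and the multiplier set becomes $M(\bar x)\times\{1\}$. □

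The curvature of $h$ can be included when it depends quadratically on the direction. The subspace then need not be critical in the sense of Definition 2.2.

**Theorem 4.3.** *Let $\bar x$, $\kappa$ and $k$ be as in Theorem 4.2, and let $V\subset\mathbb R^n$ be any subspace. Suppose that $z:V\to\mathbb R^m$ and $\omega:V\to\mathbb R$ are homogeneous quadratic maps such that $(d,z(d),\omega(d))$ satisfies the hypothesis of Lemma 2.1 for every $d\in V$. Then there are $y\in M_\kappa$ and a subspace $W\subset V$ satisfying (4.2) such that*

$$d^{\mathrm T}\nabla^2_{xx}L(\bar x,y)d-\langle y,z(d)\rangle+\omega(d)\ge0\qquad\text{for all }d\in W.$$

**Proof.** The left-hand side is a quadratic form in $d$ and is affine in $y$. By Lemma 2.1 it defines an admissible map on $M_\kappa$. Now argue as in Theorem 4.2. □

**Example.** Consider minimizing $F_0(x)$ subject to a symmetric matrix $\Phi(x)$ being positive semidefinite. Write $Z_d:=\Phi'(\bar x)d$. Let $V$ consist of those $d$ for which $F_0'(\bar x)d=0$ and the compression of $Z_d$ to $\operatorname{Nul}\Phi(\bar x)$ vanishes. For $d\in V$, taking a Schur complement shows that

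$$\Phi(\bar x)+tZ_d+t^2Z_d\Phi(\bar x)^\dagger Z_d$$

is within $O(t^3)$ of the semidefinite cone, where $\dagger$ denotes the pseudoinverse. At a calm local minimizer, Theorem 4.3 therefore applies with $z(d)=(0,2Z_d\Phi(\bar x)^\dagger Z_d)$ and $\omega=0$. The added term is the usual sigma term of semidefinite programming.

## 5. The exceptional dimensions

The examples below are built from the classical Hopf maps. Their index functions, and those of their direct sums, are discussed in [2]. The case $k=2$ is essentially the example of Arutyunov and Anitescu.

**Proposition 5.1.** *Let $k=k_1+\dots+k_s$ with each $k_i\in\{2,3,5,9\}$, and let $n\ge2(k-s)$. There is a problem (1.1), with $h$ finite and polyhedral and $F$ quadratic, such that $f(0)=0$, $f(x)\ge\|x\|^2$, $\dim M(0)=k$, $K(0)=\mathbb R^n$, and*

$$\operatorname{ind}\nabla^2_{xx}L(0,y)\ge k-s\qquad\text{for all }y\in M(0).$$

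**Proof.** Let $\mathbb K_i$ be the algebra of real numbers, complex numbers, quaternions or octonions, chosen to have dimension $k_i-1$. Write $x=(x',x'')$, where $x'=(a_1,b_1,\dots,a_s,b_s)$ and $a_i,b_i\in\mathbb K_i$. Define $R=(R_1,\dots,R_s)$, with values in $\mathbb R^k$, by

$$R_i(x'):=\big(\|a_i\|^2-\|b_i\|^2,\ 2a_ib_i\big).$$

Then $\|R_i(x')\|=\|a_i\|^2+\|b_i\|^2$, and so $\|R(x')\|\ge\|x'\|^2/\sqrt s$.

Let $p_0,\dots,p_k$ be the vertices of a simplex in $\mathbb R^k$ that contains $2\sqrt s\,\mathbb B$. Put

$$h(u):=\max_{0\le j\le k}u_j,\qquad F_j(x):=\langle p_j,R(x')\rangle-\|x'\|^2+\|x''\|^2 .$$

Then $f(x)\ge\|x\|^2$. Since $F'(0)=0$, we have $K(0)=\mathbb R^n$, and $M(0)$ is the unit simplex in $\mathbb R^{k+1}$.

For $y\in M(0)$, the Lagrangian has the form
$$\langle p,R(x')\rangle-\|x'\|^2+\|x''\|^2.$$
Set $x''=0$. For each $i$, set $b_i=0$ if the coefficient of $\|a_i\|^2-\|b_i\|^2$ is nonpositive, and set $a_i=0$ otherwise. These conditions define a subspace of dimension $k-s$ on which the Lagrangian is at most $-\|x\|^2$. □

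Taking $s=1$ shows that no exceptional pair can be removed from (4.2). This remains so under the basic constraint qualification and quadratic growth.

For $k\ge1$, let $\iota(k)$ be the least integer that can replace the right-hand side of (4.2) for all problems and all critical subspaces covered by Theorem 4.2.

**Corollary 5.1.** *One has $\iota(k)=k-1$ if and only if $k\in\{1,2,3,5,9\}$. For all other $k$ one has $\iota(k)\le k-2$, with equality for $k\in\{4,6,7,8,10,11,12,14,18\}$.*

**Proof.** Combine Theorem 4.2 with Proposition 5.1 for $s=1$ and $s=2$. □

The first twelve values are as follows.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $\iota(k)$ | 0 | 1 | 2 | 2 | 4 | 4 | 5 | 6 | 8 | 8 | 9 | 10 |

Two further examples, valid for every $k\ge2$, explain the form of Theorem 4.2.

**Examples.** (1) The subspace $W$ cannot be required to contain a prescribed direction. For $(t,z)\in\mathbb R\times\mathbb R^{k-1}$ and $(u_0,u)\in\mathbb R\times\mathbb R^k$, let

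$$h(u_0,u):=u_0+\|u\|,\qquad F(t,z):=(-t^2-\|z\|^2,\ t^2-\|z\|^2,\ 2tz).$$

Then $f\equiv0$, and $M(0)=\{1\}\times\mathbb B$ has dimension $k$. The only multiplier whose Hessian is nonnegative at $d=(1,0)$ is $(1,1,0,\dots,0)$. Its Lagrangian is $-2\|z\|^2$, which has index $k-1$.

(2) Calmness cannot be dropped, even when each critical direction has a multiplier with nonnegative Hessian in that direction. Let $U$ be the lower shift matrix on $\mathbb R^k$, and let $D:=\operatorname{diag}(1,\dots,k)$. Over $a,b\in\mathbb R^k$, consider

$$\text{minimize }\langle b,Da\rangle\quad\text{subject to}\quad\langle b,U^la\rangle=0,\quad l=0,\dots,k-1 .$$

If $a_i$ is the first nonzero coordinate of $a$, then the vectors $U^la$ span the same space as $e_i,\dots,e_k$. This space contains $Da$. Thus the objective vanishes on the feasible set, and the origin is a minimizer.

Every direction is critical, and every $y\in\mathbb R^k$ is a multiplier for the constraints. The Lagrangian is

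$$\Big\langle b,\Big(D+\sum_{l=0}^{k-1} y_lU^l\Big)a\Big\rangle .$$

For each $(a,b)$, some choice of $y$ makes this expression zero. Its index, however, equals the rank of the matrix in parentheses. That matrix is triangular with distinct diagonal entries, so the index is at least $k-1$ for every $y$.

## 6. A comparison with earlier index conditions

Arutyunov [5] showed that the maximum in the directional condition can be restricted to Fritz John multipliers whose index is bounded by the corank of the constraints. Arutyunov and Pereira [7] included curvature terms, and Arutyunov and Karamzin [6] lowered the bound by one at abnormal points. These results need no constraint qualification and allow a prescribed direction, so Theorem 4.2 does not contain them. At a calm minimizer it provides a multiplier of smaller index than they guarantee, for example in the setting of Corollary 4.1. Example (1) of Section 5 shows that this gain is impossible with a prescribed direction.

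A second line of work imposes rank hypotheses in order to obtain index zero. Mascarenhas [16] proved a conjecture of Andreani, Martínez and Schuverdt [4]: under the Mangasarian–Fromovitz condition, it suffices that the rank of the active gradients increase by at most one near $\bar x$. The constraint qualification has since been weakened in [3]. Theorem 4.2 assumes nothing about ranks at nearby points, and it addresses the cases in which index zero may be unattainable.

Theorem 3.1 also sharpens the bounds for systems of quadratic forms that follow from [1, 2].

**Corollary 6.1.** *Let $k\ge2$ and $n\ge1$, and suppose that $(k,n)$ is not exceptional.*

(1) *If $k+1$ quadratic forms on $\mathbb R^n$ have a nonnegative pointwise maximum, then some convex combination of them has index at most $k-2$.*

(2) *If $k$ quadratic forms on $\mathbb R^n$ have no common zero except the origin, then some linear combination of them is positive definite on a subspace of codimension at most $k-2$.*

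**Proof.** For (1), apply Theorem 3.1 on the unit simplex.

For (2), let $Q_1,\dots,Q_k$ be the matrices of the forms. By compactness, there is $c>0$ such that $\|(v^{\mathrm T}Q_iv)_{i=1}^k\|\ge c\|v\|^2$ for all $v$. The map $y\mapsto\sum_iy_iQ_i-cI$ is then admissible on $\mathbb B$, and Theorem 3.1 applies. □

**Remark.** A real division algebra of dimension $\mu$ gives $k=\mu+1$ quadratic forms, namely $\|a\|^2-\|b\|^2$ and the components of $ab$. They have no common zero except the origin. Every linear combination of them is nonpositive on one of the $\mu$-dimensional subspaces $\{a=0\}$ and $\{b=0\}$. Part (2) therefore implies that $\mu\in\{1,2,4,8\}$, which is the theorem of Bott, Milnor and Kervaire [15, 17]. This explains why a result as deep as (T3) appears in the proof.

## 7. Final comment

Theorem 4.2 and Proposition 5.1 decide, for every $k\ge2$ and every dimension of the critical subspace, whether the bound $k-1$ can be lowered at calm local minimizers. They do not determine $\iota(k)$ for all $k$. The first undecided value is $\iota(13)$, which is $10$ or $11$. Our argument depends on the fact that $\Sigma$ is a hypersurface and so has two sides. A general improvement to $k-3$, where it is true, would need a further idea.
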